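# The Regret Cost of an Eventually Deterministic Sensing Schedule in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract*—Oksanen and Koivunen proposed a recency-based spectrum sensing policy and suggested that its sensing instants become asymptotically deterministic. This paper determines how far that property can be pushed for $K\ge2$ bands with i.i.d. Bernoulli rewards and a unique best band. A policy *locks* if its sequence of sensed bands almost surely agrees, from some time on, with a nonrandom sequence. Consider policies whose expected regret exceeds the Lai–Robbins bound by $O(\psi(\ln n))$, where $\psi(t)/\sqrt t$ is nondecreasing and $\psi(t)/t$ decreases to zero. Assume also that the expected number of sensings of a suboptimal band is bounded by a fixed polynomial in $\ln n$ and the inverse gap. Some such policy locks on almost every instance if and only if $\int^\infty dt/(\sqrt t\,\psi(t))<\infty$. If the integral diverges, then on almost every instance every schedule has probability zero. For nonrandomized policies in this class with $\psi(t)=t^b$, $1/2<b<1$, the smallest possible Hausdorff dimension of the set of non-locking instances is $K+1-2b$. No nonrandomized policy attaining the Lai–Robbins constant locks on every instance, but $1+\epsilon$ times that constant suffices.

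*Index Terms*—Cognitive radio, multi-armed bandit, recency-based exploration, regret lower bound, replicability, Hausdorff dimension

## I. INTRODUCTION

A cognitive radio network that looks for idle spectrum must decide in every time slot which band to sense. The data rates of the bands are unknown, so this is a multi-armed bandit problem. Most slots should go to the best band, but each of the others must be revisited indefinitely in case it was misjudged. Lai and Robbins [2] showed that the expected regret after $n$ slots is then at least $(\kappa+o(1))\ln n$, with an explicit constant $\kappa$ that depends on the instance.

Oksanen and Koivunen [1] proposed to trigger the revisits by *recency*. Their index adds to the sample mean of a band a bonus that grows with the ratio of the current time to the time of the last visit. A suboptimal band is consequently sensed at roughly geometric instants. They point out an advantage of this regularity: the instants become practically deterministic, which would relieve a fusion center (FC) of much of the work of instructing the secondary users (SUs). They leave quantitative results on this for future work.

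This paper asks whether the instants can become exactly deterministic, and at what cost in regret. We say that a policy *locks* if its schedule almost surely coincides, after finitely many slots, with one nonrandom sequence. That sequence may depend on the unknown instance. The index of [1] does not lock: the ratios of its sensing instants converge, but the instants themselves encode the random rewards. Other policies do lock, and they can also attain the Lai–Robbins constant. The cost appears in the second-order term of the regret, where it has a sharp threshold.

### A. Contributions and structure of the paper

The results concern i.i.d. Bernoulli rewards with a unique best band. A policy is called $\psi$-efficient if its regret is at most $\kappa\ln n+O(\psi(\ln n))$ and it satisfies a mild uniformity condition. Section III gives this condition and the regularity required of $\psi$.

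- **An integral test.** A $\psi$-efficient policy that locks on almost every instance exists if and only if
$$\int_1^\infty\frac{dt}{\sqrt t\,\psi(t)}<\infty. \tag{1}$$
Thus a second-order term $\sqrt{\ln n}\,(\ln\ln n)^{1+\delta}$ suffices for every $\delta>0$, while $\sqrt{\ln n}\,\ln\ln n$ does not. When (1) fails, on almost every instance each schedule has probability zero, even given the policy's random seed (Theorems 1 and 4).
- **Unavoidable exceptions.** A nonrandomized policy attaining the Lai–Robbins constant fails to lock on a comeager set of instances. Among nonrandomized $t^b$-efficient policies, $1/2<b<1$, the least possible Hausdorff dimension of the failure set is $K+1-2b$ (Theorems 2 and 4).
- **Locking everywhere.** For every $\epsilon>0$, a nonrandomized policy with leading constant at most $(1+\epsilon)\kappa$ locks on every instance. Its limit schedule senses each suboptimal band along a rounded geometric progression (Theorem 5).

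Section II reviews related work and Section III formulates the problem. Section IV states the lower bounds and Section V constructs the matching policies. Examples are given in Section VI and conclusions in Section VII. The longer proofs are in the appendices.

## II. RELATED WORK

KL-UCB attains the Lai–Robbins constant with a remainder $O(\sqrt{\ln n})$ [3]. Garivier, Ménard and Stoltz [4] identify $-\ln\ln n$ as the optimal order of the second term under a uniformity condition. The almost sure behavior of the *number* of suboptimal plays is studied in [5], [6]. Those results do not determine *when* the plays occur. The DSEE policy [7] fixes its exploration slots in advance, but it needs either prior knowledge of the rewards or regret of larger order than $\ln n$.

The closest line of work is replicability [8]. A replicable bandit policy produces, with high probability, the same actions in two runs that share a random seed and see independent rewards [9]. Komiyama et al. [10] obtained order-optimal regret with an additive replication cost. Deb and Banerjee [11] determined the worst-case dependence of that cost on the number of arms, up to logarithmic factors. Both works fix a horizon and bound the regret up to constant or logarithmic factors. Here the horizon is infinite, the leading constant is exact, and the main construction uses no seed. To our knowledge, neither the test (1) nor the dimension formula has appeared before.

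Several tools are borrowed. Rounding to a randomly shifted grid comes from [8]. Bounding the sensitivity of an event through a fixed number of initial rewards is used in [11]. Connectedness as an obstruction to a canonical output appears in [12], [13]. Almost sure decisions about a mean, valid outside a null set, go back to Cover [14], and their topological obstructions were studied by Dembo and Peres [15]. Studying a closed set through its complementary intervals is classical [16]. The form of our results parallels the theorems of Khintchine and Jarník on Diophantine approximation, and the dimension computation uses the standard method [17].

## III. PROBLEM FORMULATION

### A. System model

There are $K\ge2$ bands. The $s$th sensing of band $k$ yields the reward $X_{k,s}$. The entries of this reward table are independent, and $X_{k,s}$ is Bernoulli with mean $\mu_k$. Let $\bar X_{k,s}$ be the average of the first $s$ entries of row $k$. The set of instances $\Theta$ consists of the vectors $\mu\in(0,1)^K$ with a unique largest coordinate $\mu^*$. "Almost every instance" refers to Lebesgue measure on $\Theta$.

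A *policy* chooses the band $A_n$ for slot $n$ as a function of the rewards seen so far. It is not given a horizon. A *seeded policy* may also depend measurably on a random seed $\omega$ that is independent of the rewards. This covers all randomized policies. The *schedule* is $A=(A_1,A_2,\dots)$, and $M_k(n)$ is the number of sensings of band $k$ in the first $n$ slots.

### B. Objective

Let $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. For a suboptimal band put $\Delta_k=\mu^*-\mu_k$ and $L_k=1/d(\mu_k,\mu^*)$. The expected regret and the Lai–Robbins constant are
$$\mathrm E_\mu[R(n)]=\sum_{k:\Delta_k>0}\Delta_k\mathrm E_\mu[M_k(n)],\qquad \kappa(\mu)=\sum_{k:\Delta_k>0}\Delta_kL_k .$$
A policy is *asymptotically optimal* if
$$\mathrm E_\mu[R(n)]\le(\kappa(\mu)+o(1))\ln n\quad\text{for every }\mu\in\Theta. \tag{2}$$

Call $\psi:[1,\infty)\to(0,\infty)$ *admissible* if $\phi(t)=\psi(t)/\sqrt t$ is nondecreasing and $\psi(t)/t$ is nonincreasing with limit zero. Only large $t$ matter, so a function with these properties for large $t$ may be modified on an initial interval.

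**Definition 1.** A policy, seeded or not, is *$\psi$-efficient* if two conditions hold. First, for every $\mu\in\Theta$,
$$\mathrm E_\mu[R(n)]\le\kappa(\mu)\ln n+O(\psi(\ln n)),$$
where the implied constant may depend on $\mu$. Second, for some constant $B$,
$$\mathrm E_\mu[M_k(n)]\le(B\ln n/\Delta_k)^B\quad\text{for all }\mu\in\Theta,\ n\ge3\text{ and suboptimal }k. \tag{3}$$

**Definition 2.** A policy *locks* at $\mu$ if there is a sequence $a$ such that
$$\mathrm P_\mu\{A_n=a_n\text{ for all large }n\}=1 .$$
It is *diffuse* at $\mu$ if $\mathrm P_\mu\{A=a\}=0$ for every sequence $a$. For a seeded policy, each property is required conditionally on almost every seed.

### C. Discussion on the definitions

Diffuseness is much stronger than failure to lock. Suppose an SU knows $\mu$ and the seed and predicts each $A_n$ from the earlier actions. Only countably many schedules cause it finitely many errors. Under a diffuse policy it therefore errs infinitely often with probability one. Likewise, two runs with the same seed and independent rewards disagree infinitely often with probability one.

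Condition (3) prevents a policy from lowering its second-order term by neglecting very small gaps for an extremely long time. It is weaker than the bound $C\ln n/\Delta_k^2$ assumed for second-order lower bounds in [4].

## IV. LIMITS ON DETERMINISTIC SCHEDULES

### A. The recency-based index

After sensing each band once, the policy of [1] senses the band with the largest index
$$I_k(n)=\bar x_k(n)+g(n/\tau_k(n)).$$
Here $\bar x_k(n)$ is the current sample mean and $\tau_k(n)$ is the last slot in which band $k$ was sensed. The bonuses derived in [1] are $g(x)=\sqrt{\alpha\ln x}$ with $\alpha=2$ and $\alpha=1/2$.

**Proposition 1.** *For every $\alpha>0$ and any fixed tie-breaking rule, this policy is diffuse at every $\mu\in\Theta$.*

*Proof:* Let band 1 be the best. The index of an abandoned band would diverge. Among any $K+1$ consecutive slots, however, some band is sensed twice, and its index is bounded on the second occasion. Hence every band is sensed infinitely often. Almost surely, the sample means converge and $|\bar X_{1,s}-\mu_1|\le s^{-1/3}$ for large $s$. We work on this event.

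As in [1], the sensing instants $z_j$ of a suboptimal band then satisfy $z_{j+1}\ge\beta z_j$ for large $j$, with some $\beta>1$. So any $K$ consecutive late slots include a sensing of band 1. This gives $I_1(n)=\mu_1+O(n^{-1/3})$.

Now let $z_j$ refer to band 2. We have $I_2\ge I_1$ in slot $z_{j+1}$, and $I_2\le I_1$ in one of the $K$ preceding slots. Since $g$ is Lipschitz away from 1,
$$\bar X_{2,j}=\mu_1-g(z_{j+1}/z_j)+O(z_j^{-1/3}).$$
The $z_j$ grow geometrically. Hence for large $j$ the integer $j\bar X_{2,j}$ is the integer nearest to $j(\mu_1-g(z_{j+1}/z_j))$. On an event $\{A=a\}$ the $z_j$ are nonrandom, so row 2 of the table eventually equals a nonrandom sequence. This has probability zero. ∎

### B. Lower bounds for arbitrary policies

**Theorem 1.** *Let $\psi$ be admissible and let the integral in (1) diverge. Then every $\psi$-efficient policy, seeded or not, is diffuse at almost every $\mu\in\Theta$.*

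*Proof:* See Appendix A. ∎

In particular, such a policy cannot be replicable over the infinite horizon on a set of instances of positive measure, however small the required probability of agreement.

Without a seed, exceptional instances remain even when (1) holds.

**Theorem 2.** *Consider policies without a seed.*

*(a) Every asymptotically optimal policy is diffuse on a comeager subset of $\Theta$.*

*(b) Let $\psi(t)=t^b$ with $1/2<b<1$. Every $\psi$-efficient policy is diffuse on a set of Hausdorff dimension at least $K+1-2b$.*

*Proof:* See Appendix B. ∎

### C. Intuition on the integral test

Put $t=\ln n$ and vary the mean of one suboptimal band. By slot $n$ this band has been sampled on the order of $t$ times. Means closer than about $t^{-1/2}$ cannot be told apart, so if both have a dominant schedule, it is the same one.

On the other hand, an efficient policy must sense the band $L_kt+O(\psi(t))$ times. Means further apart than about $\psi(t)/t$ therefore need different schedules.

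The set of means with a dominant schedule must thus have about $t/\psi(t)$ holes of length at least $t^{-1/2}$, at every scale $t$. These holes fit into a bounded interval only if (1) holds.

## V. CONSTRUCTING A POLICY THAT LOCKS

### A. The policy

The policy keeps the geometric spacing of [1] with two changes. The estimated sensing rate is rounded upward. The instants are also anchored to the clock instead of the previous visit, so that an early error does not shift all later instants. A KL-UCB type index [3] protects against underestimating the best band.

Fix an admissible $\psi$, and put $t_i=2^i$ and $w_i=\psi(t_i)/t_i$. *Epoch* $i$ consists of the slots with $t_i\le\ln n<t_{i+1}$. Let $Q_i$ be rounding maps such that, for a constant $\gamma\ge1$,
$$x+w_i\le Q_i(x)\le\gamma(x+3w_i),\qquad x\ge0. \tag{4}$$

> **Initialization:** Sense each band once.
>
> **At the start of each epoch $i$ with $e^{t_i}>K$:** For every band $k$ compute
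> $$\hat L_{k,i}=\min\{t_i,\ 1/d(\bar x_k,\max\nolimits_j\bar x_j)\},\qquad\lambda_{k,i}=Q_i(\hat L_{k,i}),$$
> with $1/0=\infty$ and $1/\infty=0$. The slots of the epoch that have the form $K\lceil e^{j/\lambda_{k,i}}\rceil+k$, $j=1,2,\dots$, are *planned* for band $k$.
>
> **In a planned slot:** Sense the band for which it is planned.
>
> **In any other slot $n$:** Sense the band with the largest index
> $$U_k(n)=\max\{q\in[\bar x_k,1]:\ s\,d(\bar x_k,q)\le\ln(ns^2\ln^2n)\},\qquad s=M_k(n-1),$$
> breaking ties by band number.

Fig. 1. The sensing policy with rounded rates.

Different bands use different residues modulo $K$, so their planned slots never collide.

**Theorem 3.** *Let $\psi$ be admissible with $\phi(t)/\ln t\to\infty$, and let (4) hold. The policy in Fig. 1 satisfies (3). Moreover, for every $\mu\in\Theta$:*

*(a) There are $c,C,y_0>0$ such that for every suboptimal $k$, all large $i$ and $0\le y\le y_0$,*
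$$\mathrm P_\mu\{|\hat L_{k,i}-L_k|\ge y\}\le Ce^{-c\sqrt{t_i}}+Ce^{-ct_iy^2}. \tag{5}$$

*(b) The total number of unplanned sensings of suboptimal bands has finite expectation.*

*(c) $\mathrm E_\mu[R(n)]\le\gamma\kappa(\mu)\ln n+O(\psi(\ln n))$.*

*The constants depend on the maps $Q_i$ only through (4).*

*Proof:* See Appendix C. ∎

By (b), almost surely every late slot that is not planned for a suboptimal band goes to the best band. Hence **the policy locks whenever the rates $\lambda_{k,i}$ of the suboptimal bands almost surely agree with nonrandom numbers for all large $i$.**

### B. A grid that is refined over time

For $u\in[0,1]$ let
$$Q_i(x)=w_i\big(\lceil x/w_i+u\rceil+1\big). \tag{6}$$
This satisfies (4) with $\gamma=1$.

**Theorem 4.** *Let $\psi$ be admissible and satisfy (1). The policy in Fig. 1 with (6) is $\psi$-efficient, and the following hold.*

*(a) With $u=0$, it locks at almost every $\mu\in\Theta$.*

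*(b) With $u$ a uniform random seed, it locks at every $\mu\in\Theta$.*

*(c) With $u=0$ and $\psi(t)=t^b$, $1/2<b<1$, it locks outside a set of Hausdorff dimension at most $K+1-2b$.*

*Proof:* Condition (1) reads $\int^\infty dt/(t\phi(t))<\infty$. Since $\phi$ is nondecreasing, this gives $\sum_i1/\phi(t_i)<\infty$. It also gives
$$\frac{\ln t}{2\phi(t)}\le\int_{\sqrt t}^t\frac{ds}{s\phi(s)}\to0 .$$
So Theorem 3 applies and the policy is $\psi$-efficient.

Write $\|v\|$ for the distance from $v$ to the nearest integer. If $\lambda_{k,i}\ne Q_i(L_k)$, then $|\hat L_{k,i}-L_k|\ge w_i\|L_k/w_i+u\|$. Note that $t_iw_i^2=\phi(t_i)^2$. By (5) and the Borel–Cantelli lemma, the policy locks if every suboptimal $L=L_k$ satisfies
$$\sum_i\exp\big(-c\,\phi(t_i)^2\|L/w_i+u\|^2\big)<\infty\quad\text{for every }c>0. \tag{7}$$
It suffices to check $c=1,\frac12,\frac13,\dots$.

The integral of the $i$th term over $u\in[0,1]$ is at most $\sqrt{\pi/c}/\phi(t_i)$. These bounds are summable, which proves (b).

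For $u=0$, the integral of the $i$th term over $L\in[0,\Lambda]$ is at most $(\Lambda+w_i)\sqrt{\pi/c}/\phi(t_i)$. Hence the set $Z$ of numbers $L>0$ violating (7) is null. Replacing the coordinate $\mu_k$ by $L_k$ is a local diffeomorphism, so the instances with some $L_k\in Z$ form a null set. This proves (a).

For (c), fix a small $\eta>0$. Each point of $Z$ lies within $t_i^{\eta-1/2}$ of $w_i\mathbb Z$ for infinitely many $i$, since otherwise (7) would hold. In $[0,\Lambda]$, this neighborhood is covered by $O(t_i^{1-b})$ intervals of length $2t_i^{\eta-1/2}$. The sum of the $s$th powers of all these lengths is finite when $s>(1-b)/(1/2-\eta)$. Letting $\eta\downarrow0$ gives $\dim Z\le2(1-b)$. Finally $\dim(Z\times\mathbb R^{K-1})\le K-1+2(1-b)$ [17, Ch. 7], and the same change of coordinates proves (c). ∎

### C. A fixed grid

**Theorem 5.** *Let $\epsilon>0$ and $\psi(t)=t^{3/4}$. Let $Q_i(x)$ be the smallest integer power of $1+\epsilon$ that is at least $x+w_i$. Then the policy in Fig. 1 satisfies (3), has*
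$$\mathrm E_\mu[R(n)]\le(1+\epsilon)\kappa(\mu)\ln n+O((\ln n)^{3/4}),$$
*and locks at every $\mu\in\Theta$. Eventually, a suboptimal band $k$ is sensed exactly in the slots $K\lceil e^{j/\lambda_k}\rceil+k$, where $\lambda_k$ is the smallest integer power of $1+\epsilon$ strictly above $L_k$.*

*Proof:* Condition (4) holds with $\gamma=1+\epsilon$, so Theorem 3 applies. By (5) and the Borel–Cantelli lemma, almost surely $|\hat L_{k,i}-L_k|<w_i/2$ for all large $i$. Thus $\hat L_{k,i}+w_i$ tends to $L_k$ strictly from above, and $\lambda_{k,i}=\lambda_k$ eventually. ∎

This limit schedule is specified by the best band and $K-1$ integer exponents. An FC that reports only changes in these values and departures from the resulting plan sends finitely many bits in total, almost surely. Finitely many bits allow only countably many schedules. By Theorem 2(a), no asymptotically optimal policy without a seed can do the same outside a meager set.

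## VI. EXAMPLES

The table summarizes the results for policies without a seed that satisfy (3).

| Expected regret allowed | What is possible |
|---|---|
| $\kappa\ln n+O(\sqrt{\ln n}\,\ln\ln n)$ | Every policy is diffuse almost everywhere. |
| $\kappa\ln n+O(\sqrt{\ln n}\,(\ln\ln n)^{1+\delta})$, $\delta>0$ | Some policy locks almost everywhere, but every policy is diffuse on a comeager set. |
| $\kappa\ln n+O((\ln n)^b)$, $\frac12<b<1$ | The least dimension of the non-locking set is $K+1-2b$. |
| $(1+\epsilon+o(1))\kappa\ln n$ | Some policy locks everywhere. |

For a numerical illustration take the instance $\mu=(0.1,0.7,0.5,0.6,0.8)$ simulated in [1]. The suboptimal bands have $L_k\approx0.873,\ 35.5,\ 4.48,\ 9.56$, and $\kappa\approx7.42$. With $\epsilon=0.1$, the rates in Theorem 5 settle at $1.1^{-1}$, $1.1^{38}$, $1.1^{16}$ and $1.1^{24}$. The limit schedule has regret about $7.73\ln n$, roughly 4% above the Lai–Robbins bound. These are limiting values and not finite-time guarantees.

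## VII. CONCLUSIONS

For Bernoulli bands, the approximate regularity of recency-based exploration can be strengthened to exact eventual determinism on almost every instance, while attaining the Lai–Robbins constant. Under the uniformity condition (3), the test (1) decides which admissible second-order terms permit this. Without a seed, exceptions are unavoidable at the optimal constant. Their least Hausdorff dimension is $K+1-2b$ for a second-order term $(\ln n)^b$ with $1/2<b<1$.

The results are asymptotic and give no uniform bound on the time at which locking occurs. Ties for the best band and the Gilbert–Elliott model of [1] are not treated.

## APPENDIX A
## PROOF OF THEOREM 1

In the appendices, $c$ and $C$ are positive constants that may change from line to line. They never depend on time or on the seed.

We first show that an efficient policy has to track the Lai–Robbins count from both sides. The argument is the change of measure of [2].

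**Lemma 1.** *Let $\mu\in\Theta$ and let $k$ be suboptimal. Then $\mathrm E_\mu|M_k(n)-L_k\ln n|$ is $O(\psi(\ln n))$ for a $\psi$-efficient policy, and $o(\ln n)$ for an asymptotically optimal policy.*

*Proof:* Put $t=\ln n$ and take $n$ large. Form $\mu'$ by raising $\mu_k$ to $\mu^*+\eta$. Take $\eta=t^{-1/2}$ in the first case, and a fixed $\eta\in(0,1-\mu^*)$ in the second. Under $\mu'$ every other band has gap at least $\eta$. By (3) or (2), respectively, $\mathrm E_{\mu'}[n-M_k(n)]\le t^C$. Hence
$$\mathrm P_{\mu'}\{M_k(n)\le n/2\}\le2t^Ce^{-t}.$$

Let $W_s$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the first $s$ entries of row $k$. Under $\mu$, its increments are i.i.d., bounded uniformly in $t$, and have mean $d'=d(\mu_k,\mu^*+\eta)$. The event $\{M_k(n)=s\}$ depends on row $k$ only through its first $s$ entries.

Let $2\sqrt t/d'\le y\le t/d'$ and $m=t/d'-y$. Splitting according to whether $W_{M_k(n)}\le t-\sqrt t$ gives
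$$\begin{aligned}\mathrm P_\mu\{M_k(n)\le m\}&\le e^{t-\sqrt t}\,\mathrm P_{\mu'}\{M_k(n)\le m\}+\mathrm P_\mu\Big\{\max_{s\le m}(W_s-sd')>yd'-\sqrt t\Big\}\\&\le2t^Ce^{-\sqrt t}+Ct/y^2,\end{aligned}$$
where the last step uses Kolmogorov's inequality. Integrating over $y$ yields $\mathrm E_\mu(t/d'-M_k(n))_+=O(\sqrt t)$. Therefore
$$\mathrm E_\mu(L_kt-M_k(n))_+\le(L_k-1/d')t+O(\sqrt t).$$
In the first case this is $O(\sqrt t)=O(\psi(t))$. In the second case, letting $\eta\downarrow0$ shows that the left side is $o(t)$. The lemma follows from the identity
$$\sum_k\Delta_k\mathrm E_\mu|M_k(n)-L_kt|=\mathrm E_\mu[R(n)]-\kappa(\mu)t+2\sum_k\Delta_k\mathrm E_\mu(L_kt-M_k(n))_+,$$
where the sums run over suboptimal bands. ∎

A *prefix* is an event $H$ that prescribes the first $r$ entries of every row of the table, for some $r$. There are countably many prefixes. A superscript $\omega$ denotes conditioning on the seed.

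Let $F^\omega_{H,n}$ be the set of $\mu\in\Theta$ for which some word $a\in\{1,\dots,K\}^n$ satisfies
$$\mathrm P^\omega_\mu\{(A_1,\dots,A_n)=a\mid H\}\ge3/4. \tag{8}$$
This word is unique, and we call it the *dominant word*. Put $F^\omega_H=\bigcap_nF^\omega_{H,n}$. The probability in (8) is a polynomial in $\mu$ with coefficients measurable in $\omega$. So these sets are closed in $\Theta$ and jointly measurable in $(\omega,\mu)$.

By a *segment* we mean a compact segment $J\subset\Theta$ of positive length on which band 1 is best and only $x=\mu_2$ varies. We identify $J$ with an interval of values of $x$. The function $L(x)=1/d(x,\mu_1)$ has derivative at least $c$ on $J$. For $x\in J\cap F^\omega_{H,n}$, let $m_n(x)$ be the number of 2's in the dominant word.

**Lemma 2.** *(i) If $\mathrm P_\mu^\omega\{A=a\}>0$ for some $a$, then $\mu\in F_H^\omega$ for some prefix $H$.*

*(ii) For each segment $J$ there is $c_J>0$ with the following property. If $x,x'\in J\cap F^\omega_{H,n}$ and $|x-x'|\le c_J/\sqrt{m_n(x)+1}$, then $x$ and $x'$ have the same dominant word.*

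*(iii) For each $J$ and $H$ there is a constant $C$ such that, for $x\in J\cap F^\omega_{H,n}$,*
$$|m_n(x)-L(x)\ln n|\le C\,\mathrm E_x^\omega|M_2(n)-L(x)\ln n|.$$

*Proof:* (i) By Lévy's zero–one law, the conditional probability of $\{A=a\}$ given the first $r$ columns of the table tends to 1 almost surely on that event. So it is at least $3/4$ on some prefix.

(ii) The event that the dominant word of $x$ is played depends on row 2 only through its first $m_n(x)$ entries. Given $H$, each of these is either fixed or an independent Bernoulli variable. By Pinsker's inequality, the probability of the event changes by at most
$$\sqrt{m_n(x)\,d(x,x')/2}\le C\sqrt{m_n(x)}\,|x-x'|$$
when $x$ is replaced by $x'$. For small $c_J$ this is at most $1/4$. The word then has conditional probability at least $1/2$ under $x'$, so it is the dominant word of $x'$.

(iii) We have $M_2(n)=m_n(x)$ with probability at least $\frac34\mathrm P_x(H)$, and $\mathrm P_x(H)$ is bounded below on $J$. ∎

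We now prove the theorem. By Lemma 2(i), Fubini's theorem and relabeling of the bands, it suffices to show that $\mathrm E|J\cap F_H^\omega|=0$ for every segment $J$ and prefix $H$. Here $|\cdot|$ is length and the expectation is over the seed. Suppose this fails for some $J$ and $H$.

By Lemma 1, the closed sets
$$J_D=\{x\in J:\ \mathrm E_x|M_2(n)-L(x)\ln n|\le D\psi(\ln n)\text{ for all }n\ge3\},\qquad D=1,2,\dots, \tag{9}$$
cover $J$. So for some $D$, the compact sets $S^\omega=J_D\cap F^\omega_H$ satisfy $\sigma:=\mathrm E|S^\omega|>0$.

*Step 1: many dominant words.* For real $t\ge2$ put $n=\lfloor e^t\rfloor$. Lemma 2(iii) and (9) give
$$\mathrm E\int_{S^\omega}|m_n(x)-L(x)t|\,dx\le C\psi(t).$$
By Markov's inequality there is a constant $D'$ such that the sets
$$S^\omega_t=\{x\in S^\omega:\ |m_n(x)-L(x)t|\le D'\psi(t)\}$$
satisfy $\mathrm E|S_t^\omega|\ge\sigma/2$ for all $t\ge2$.

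Points of $S_t^\omega$ with the same dominant word have the same $m_n$. Since $L'\ge c$, they lie in an interval of length $\ell(t)=C\psi(t)/t$. Hence at least $|S_t^\omega|/\ell(t)$ different words of length $n$ are dominant at points of $S_t^\omega$. Each of them has $m_n+1\le Ct$.

*Step 2: each word produces a hole.* Take one of these words. The points of $S^\omega$ at which it is dominant form a compact set. Let $\xi$ be the largest of them. By Lemma 2(ii), the interval $(\xi,\xi+h(t)]$ contains no point of $S^\omega$, where $h(t)=c_0/\sqrt t$ for a constant $c_0\in(0,1]$. Different words give different points $\xi$.

Let $G^\omega(h)$ be the number of $\xi\in S^\omega$ for which $(\xi,\xi+h]$ misses $S^\omega$. We have shown that
$$G^\omega(h(t))\ge|S_t^\omega|/\ell(t).$$

*Step 3: the holes do not fit.* Each point counted by $G^\omega(h)$ is the left endpoint of a component of $\mathbb R\setminus S^\omega$ longer than $h$. The bounded components have total length at most 1, and only one such component is unbounded. Thus $\int_0^1G^\omega(h)\,dh\le2$. Substituting $h=h(t)$ gives
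$$\int_2^\infty\frac{|S_t^\omega|}{\ell(t)}\cdot\frac{c_0}{2t^{3/2}}\,dt\le2 .$$
Taking the expectation over $\omega$ yields $\sigma\int_2^\infty dt/(\sqrt t\,\psi(t))<\infty$, a contradiction. ∎

## APPENDIX B
## PROOF OF THEOREM 2

There is no seed, so we omit $\omega$. By Lemma 2(i), the policy is diffuse on the Borel set $\mathcal D=\Theta\setminus\bigcup_HF_H$.

*Part (a).* Each $F_H$ is closed, so it suffices to show that it has empty interior. Otherwise, after relabeling, it contains a segment $J$. For fixed $n$, Lemma 2(ii) makes the dominant word locally constant on $J$, hence constant. So $m_n(x)$ does not depend on $x\in J$. But Lemma 1 and Lemma 2(iii) give $m_n(x)/\ln n\to L(x)$ for each $x\in J$, and $L$ is strictly increasing. This is a contradiction.

*Part (b).* Fix any segment. By Baire's theorem, one of the sets (9) contains a subsegment, which we call $J$. Put $t=\ln n$. By Lemma 2(iii), each prefix $H$ has a constant $C_H$ such that
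$$|m_n(x)-L(x)t|\le C_Ht^b,\qquad m_n(x)+1\le C_Ht\qquad(x\in J\cap F_{H,n}). \tag{10}$$

We claim that there are $c_H,D_H>0$ with the following property for all large $n$. Every subinterval of $J$ of length $\ell=D_Ht^{b-1}$ contains a closed interval of length $h=c_Ht^{-1/2}$ that misses $F_{H,n}$.

If this fails for some subinterval, cut it into consecutive pieces of length $h$, discard the remainder, and pick a point of $F_{H,n}$ in each piece. Consecutive points are at most $2h$ apart. For small $c_H$, Lemma 2(ii) and (10) show that all the points have the same dominant word. The first and last are at least $\ell-3h\ge\ell/2$ apart. Since $L'\ge c$, (10) then gives $cD_Ht^b/2\le2C_Ht^b$. This is false for large $D_H$, which proves the claim.

Enumerate the prefixes as $H_1,H_2,\dots$, and construct nested sets $E_j$ as follows. Let $E_0=J$ and $h_0=|J|$. Suppose that $E_{j-1}$ is a finite union of disjoint closed intervals of length $h_{j-1}$. Choose a large $n_j$, and let $\ell_j$ and $h_j$ be the lengths in the claim for $H_j$ and $n_j$. In each interval of $E_{j-1}$, take $N_j=\lfloor h_{j-1}/(2\ell_j)\rfloor$ pieces of length $\ell_j$ separated by gaps of length $\ell_j$. In each piece, keep an interval of length $h_j$ that misses $F_{H_j,n_j}$. The kept intervals form $E_j$.

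With the earlier choices fixed, $\ln N_j/\ln(4/h_j)\to2(1-b)$ as $n_j\to\infty$. Choose $n_j$ so large that this ratio exceeds $2(1-b)-1/j$, that $N_j\ge2$, and that the $\ell_j$ decrease strictly. The set $E=\bigcap_jE_j$ misses every $F_H$, so it lies in $\mathcal D$.

We use the following bound [17, Example 4.6]. Suppose each interval of level $j-1$ contains at least $N_j\ge2$ intervals of level $j$, separated by gaps of at least $\ell_j$, where $\ell_j$ is strictly decreasing. Then
$$\dim E\ge\liminf_j\frac{\ln(N_1\cdots N_{j-1})}{-\ln(N_j\ell_j)} .$$
Here $N_j\ell_j\ge h_{j-1}/4$, so $\dim E\ge2(1-b)$.

Thus $\mathcal D$ meets every segment in a set of dimension at least $2(1-b)$. Let $\mathcal D_y$ be the slice of $\mathcal D$ on which the coordinates other than $\mu_2$ equal $y\in\mathbb R^{K-1}$. For $0<s<2(1-b)$, the Hausdorff measure $\mathcal H^s(\mathcal D_y)$ is infinite for all $y$ in a nonempty open set. The slicing inequality [18, Theorem 7.7] states that
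$$\int^*\mathcal H^s(\mathcal D_y)\,dy\le C\,\mathcal H^{s+K-1}(\mathcal D).$$
Hence $\dim\mathcal D\ge K-1+2(1-b)$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Let band 1 be the best, and put $d^+(x,y)=d(x,y)\mathbf 1\{x<y\}$. We use the bounds
$$\mathrm P\Big\{\sup_{s\ge m}|\bar X_{k,s}-\mu_k|\ge\delta\Big\}\le2e^{-2m\delta^2},\qquad\mathrm P\{s\,d^+(\bar X_{k,s},\mu_k)>\delta\}\le e^{-\delta}. \tag{11}$$
These are the Chernoff–Hoeffding inequalities [19], the first combined with Doob's inequality for the reverse martingale $\bar X_{k,s}$.

By (4), $w_i\le\lambda_{k,i}\le Ct_i$, while the slots of epoch $i$ are at least $e^{t_i}$. So for large $i$, different values of $j$ give different planned slots in that epoch. For $t_i\le\ln n\le t_{i+1}$, the number of slots of epoch $i$ before $n$ that are planned for band $k$ is
$$\lambda_{k,i}(\ln n-t_i)+O(1). \tag{12}$$
The error term is uniform in the instance and the rewards.

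*Part (a).* Choose $\delta_0>0$ with the following property. Whenever all sample means are within $\delta\le\delta_0$ of the true means, band 1 has the largest sample mean and
$$|1/d(\bar x_k,\bar x_1)-L_k|\le C\delta\le L_k/2\qquad(k\ne1).$$
For large $i$, the cap $t_i$ is then inactive for $k\ne1$.

By (12), epoch $i-2$ gives every band at least $\psi(t_{i-2})-O(1)\ge c\sqrt{t_i}$ samples. By (11), except with probability $Ce^{-c\sqrt{t_i}}$, all sample means are within $\delta_0$ of the truth at the start of epoch $i-1$. In that case $\lambda_{k,i-1}\ge L_k/2$ for $k\ne1$ and $\lambda_{1,i-1}\ge t_{i-1}$. Every band then has at least $ct_i$ samples at the start of epoch $i$. A second application of (11) proves (5).

Let $\mathcal E_i$ be the event that $|\hat L_{k,i}-L_k|\ge w_i/2$ for some $k\ne1$. Since $t_iw_i^2=\phi(t_i)^2$ and $\phi(t)/\ln t\to\infty$, (5) gives
$$\mathrm P(\mathcal E_i)=O(t_i^{-5}). \tag{13}$$

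*Part (b).* Write $t=\ln n$. An unplanned sensing of band $k\ne1$ in a slot $n>K$ requires $U_1(n)<\mu_1$ or $U_k(n)\ge\mu_1$. By (11) and a union bound over the sample size,
$$\sum_{n\ge3}\mathrm P\{U_1(n)<\mu_1\}\le\sum_{n\ge3}\sum_{s\ge1}\frac1{ns^2\ln^2n}<\infty. \tag{14}$$
The condition $U_k(n)\ge\mu_1$ means that, with $s=M_k(n-1)$,
$$s\,d^+(\bar X_{k,s},\mu_1)\le t+2\ln t+2\ln s. \tag{15}$$
Each value of $s$ accounts for at most one sensing. We treat large and small $s$ separately, and ignore the finitely many early slots.

First suppose $s\ge L_kt+\psi(t)/3$. Then $s-L_kt\ge c\psi(s)$. Indeed, if $s\le2L_kt$ then $\psi(s)\le C\psi(t)$, and otherwise $s-L_kt\ge s/2\ge c\psi(s)$. Since $\ln t+\ln s=o(\psi(s))$, (15) implies
$$d^+(\bar X_{k,s},\mu_1)\le1/L_k-c\psi(s)/s .$$
The convex function $d^+(\cdot,\mu_1)$ lies above its tangent at $\mu_k$. Hence $\bar X_{k,s}-\mu_k\ge c\psi(s)/s$. By (11) this has probability at most $2e^{-c\phi(s)^2}$, which is summable over $s$.

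Next suppose $s<L_kt+\psi(t)/3$, with slot $n$ in epoch $i$. We show that some $\mathcal E_j$ with $i/2\le j\le i$ must occur. Otherwise $\lambda_{k,j}\ge L_k+w_j/2\ge L_k+w_i/2$ for all these $j$. Then (12) gives
$$s\ge(L_k+w_i/2)(t-t_{\lceil i/2\rceil})-O(i)\ge L_kt+\psi(t)/2-O(\sqrt t),$$
where we used $w_i\ge\psi(t)/t$. For large $i$ this contradicts the assumption on $s$.

By (13), one of these events occurs with probability $O(t_i^{-5/2})$. In any case epoch $i$ contains only $O(t_i)$ sensings of this second kind. Their expected total is at most $\sum_iO(t_i^{-3/2})<\infty$. This proves (b).

*Part (c).* By (4) and (13), $\mathrm E[\lambda_{k,i}]\le\gamma L_k+O(w_i)$ for $k\ne1$. Summing (12) over epochs bounds the expected number of planned sensings of band $k$ up to slot $n$ by
$$\gamma L_kt+O\Big(\sum_{i:\,t_i\le t}(\psi(t_i)+1)\Big)=\gamma L_kt+O(\psi(t)).$$
The last step uses $\psi(t_i)\le\psi(t)\sqrt{t_i/t}$. Together with (b), this proves (c).

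*Condition (3).* Since $\lambda_{k,i}\le Ct_i$, there are at most $Ct^2$ planned sensings up to slot $n$, with $C$ independent of $\mu$. The sum (14) is an absolute constant.

Every other sensing of band $k\ne1$ after the initialization and up to slot $n$ satisfies $s\,d^+(\bar X_{k,s},\mu_1)\le5t$, by (15). If $\bar X_{k,s}\le\mu_k+\Delta_k/2$, Pinsker's inequality gives $s\le10t/\Delta_k^2$. By (11), the expected number of $s$ with $\bar X_{k,s}>\mu_k+\Delta_k/2$ is at most $4/\Delta_k^2$. Hence $\mathrm E_\mu[M_k(n)]\le Ct^2/\Delta_k^2$ with $C$ independent of $\mu$, which implies (3). ∎
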